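\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Optimal Depth-One Extrapolation Rate\\
for Stable Tensor $Z$-eigenpairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shifted symmetric higher order power method for tensor $Z$-eigenpairs can be
accelerated by extrapolating from its last two updates. For a stable eigenpair
and a sufficiently large shift of the appropriate sign, Pollock and Shroff gave a
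formula for the resulting local convergence rate, together with the parameter
that lowers the base rate $\rho$ to the optimal value $1-\sqrt{1-\rho}$. Here we
give a short, self-contained proof of their theorem. A plane rotation shows that
the largest eigenvalue of the base Jacobian determines the rate for every real
extrapolation parameter. One polynomial identity then gives the rate formula, the
optimal parameter and its uniqueness. The argument needs no stability criterion,
no differentiation of roots and no sign analysis of a discriminant.
\end{abstract}

\section{Introduction}\label{sec:intro}

Eigenvalue problems for symmetric tensors occur in medical imaging, in the
estimation of latent variable models and in the study of hypergraphs. Power
iterations are a standard way to solve them. Each step contracts the whole tensor
with a vector, so an inexpensive modification that saves steps is valuable.

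Let $\A=(a_{i_1\dots i_m})\in\R^{[m,n]}$ be a real tensor of order $m\ge2$ and
dimension $n\ge2$. We assume throughout that $\A$ is symmetric, meaning that
permuting the indices does not change an entry. For $y\in\R^n$, the vector
$\A y^{m-1}$ and the symmetric matrix $\A y^{m-2}$ have entries
\[
(\A y^{m-1})_i=\sum_{i_2,\dots,i_m}a_{i i_2\dots i_m}y_{i_2}\cdots y_{i_m},
\qquad
(\A y^{m-2})_{ij}=\sum_{i_3,\dots,i_m}a_{i j i_3\dots i_m}y_{i_3}\cdots y_{i_m}.
\]
A $Z$-eigenpair \cite{Lim,Qi} is a pair $(\lambda,x)\in\R\times\R^n$ with
$\A x^{m-1}=\lambda x$ and Euclidean norm $\|x\|=1$.

The shifted symmetric higher order power method (S-SHOPM) of Kolda and Mayo
\cite{KM} takes a unit vector $x_0$ and a shift $\alpha\ne0$ of sign
$\chi\in\{-1,1\}$, and iterates
\begin{equation}\label{eqn:sshopm}
v_{k+1}=\chi(\A x_k^{m-1}+\alpha x_k),\qquad x_{k+1}=v_{k+1}/\|v_{k+1}\|.
\end{equation}
The extrapolated method (ES-SHOPM) of Pollock and Shroff \cite{PS} computes
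$v_{k+1}$ in the same way. For a fixed parameter $\gamma$ and $k\ge1$, it then sets
\begin{equation}\label{eqn:esshopm}
u_{k+1}=(1-\gamma)v_{k+1}+\gamma v_k,\qquad x_{k+1}=u_{k+1}/\|u_{k+1}\|.
\end{equation}
Their main result \cite[Theorem 3.5]{PS} gives the local rate of
\eqref{eqn:esshopm} and the best choice of $\gamma$, at a stable eigenpair and for
a sufficiently large shift of the appropriate sign.

Our contribution is a simpler proof of that result, stated below as theorem
\ref{thm:acc}. The Jacobian of \eqref{eqn:esshopm} splits into $2\times2$ blocks,
one for each eigenvalue of the Jacobian of \eqref{eqn:sshopm}. A proof must
identify the dominant block and then minimize its spectral radius over $\gamma$.
For the first task, we put the two eigenvalues of the candidate block in a
diagonal matrix. Multiplying this matrix by a rotation and by a scalar in $[0,1]$
produces the eigenvalues of any other block, which therefore cannot be larger.
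For the second task, we write the characteristic polynomial of the dominant block
as a perfect square plus a linear term that vanishes at the optimal parameter.

In \cite{PS}, the first task is approached by linearizing the quadratic formula
near $\gamma=0$, which addresses only small $|\gamma|$, and the second by
following the sign of the discriminant. The same blocks arise in Nesterov's method
for quadratics and for linear systems \cite{HJ,HY,LRP}, where they are studied
through piecewise formulas for real and complex roots. The closest earlier result
for fixed-point iterations is that of De Sterck and He
\cite[Lemma 3.1, Theorem 3.3]{DH}, who obtained the optimal rate and the unique
optimal parameter; see also \cite[Proposition 3]{WHD}. Their proof divides the
parameter line into four ranges and differentiates a root formula, and it compares
different blocks at the optimal parameter only.

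The shortest route we know from the existing literature combines two further
results. Mohammadi, Razaviyayn and Jovanovi\'c \cite[Lemmas 1--3]{MRJ} use the
Jury stability criterion to show that the real monic quadratics with both roots in
a given disk about the origin form a triangle in the coefficient plane. Convexity
then reduces the first task to the extreme blocks. Arjevani, Shalev-Shwartz and
Shamir \cite[Lemma 6]{ASS} bound the largest root modulus of a monic polynomial
from below using its value at $1$, and analyze the case of equality. This settles
the second task, and a discriminant calculation then gives the rate formula. In
the present proof, one trace and one determinant replace the criterion and the
convexity argument. One identity replaces the lower bound, its equality case and
the discriminant calculation. None of the results just cited is used.

Section \ref{sec:bg} sets out the hypotheses and finds the spectrum of the S-SHOPM
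Jacobian. Section \ref{sec:extrap} derives the ES-SHOPM Jacobian and proves
theorem \ref{thm:acc}. Section \ref{sec:example} illustrates the proof on an
example that can be checked by hand.

\section{Background theory}\label{sec:bg}

The facts about the S-SHOPM in this section come from \cite[Section 4]{KM} and
\cite[Proposition 3.4]{PS}. We derive them to keep the paper self-contained. We
write $\rho(M)$ for the spectral radius of a matrix $M$, and $\|M\|$ for its
Euclidean operator norm.

\subsection{Fixed point theory}

If a map is differentiable at a fixed point and its Jacobian $M$ there has
$\rho(M)<1$, then the iteration converges locally with root-convergence factor
$\rho(M)$ \cite[Theorems 10.1.3 and 10.1.4]{OR}. This is what we mean by the rate
of an iteration. We use this fact only to interpret the results, which are
statements about spectral radii.

\subsection{Shifts and stability}

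Fix a $Z$-eigenpair $(\lambda,x)$ of $\A$, and set
\[
H=(m-1)\A x^{m-2},\qquad \beta(\A)=(m-1)\max_{\|y\|=1}\rho(\A y^{m-2}).
\]
The matrix $H$ is symmetric, and $Hx=(m-1)\lambda x$. Hence
\begin{equation}\label{eqn:beta}
|\lambda|\le\rho(H)\le\beta(\A).
\end{equation}
We consider shifts with $|\alpha|>\beta(\A)$, so $\lambda+\alpha$ is nonzero and
has the sign $\chi$ of $\alpha$.

\begin{definition}
The eigenpair $(\lambda,x)$ is negative stable if $y^T(H-\lambda I)y<0$ for every
nonzero $y$ orthogonal to $x$. It is positive stable if $y^T(H-\lambda I)y>0$ for
every such $y$.
\end{definition}

The hypothesis of the main theorem is that
\begin{equation}\label{eqn:hyp}
\begin{aligned}
\text{either}\quad&\alpha>\beta(\A)\ \text{ and $(\lambda,x)$ is negative stable,}\\
\text{or}\quad&\alpha<-\beta(\A)\ \text{ and $(\lambda,x)$ is positive stable.}
\end{aligned}
\end{equation}

\subsection{Fixed point formulation}

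Iteration \eqref{eqn:sshopm} applies the map $\phi_1\circ\phi_2$, where
$\phi_1(u)=u/\|u\|$ and $\phi_2(y)=\chi(\A y^{m-1}+\alpha y)$. Since
$\phi_2(x)=|\lambda+\alpha|x$, the vector $x$ is a fixed point. We have
$\phi_1'(\phi_2(x))=(I-xx^T)/|\lambda+\alpha|$ and $\phi_2'(x)=\chi(H+\alpha I)$,
so the Jacobian at $x$ is
\begin{equation}\label{eqn:J}
J=\frac{(I-xx^T)(H+\alpha I)}{\lambda+\alpha}
=\frac{(m-1)(\A x^{m-2}-\lambda xx^T)+\alpha(I-xx^T)}{\lambda+\alpha}.
\end{equation}
This matrix is symmetric. We abbreviate $\rho(J)$ to $\rho$.

\begin{prop}\label{prop:spec}
Let $|\alpha|>\beta(\A)$. Then the eigenvalues of $J$ are nonnegative, and the
largest is $\rho>0$. Moreover, $\rho<1$ if and only if \eqref{eqn:hyp} holds.
\end{prop}

\begin{proof}
Extend $x$ to an orthonormal eigenbasis $x,y_2,\dots,y_n$ of $H$, with
$Hy_i=h_iy_i$. By \eqref{eqn:J}, $Jx=0$ and $Jy_i=\mu_iy_i$, where
\[
\mu_i=\frac{h_i+\alpha}{\lambda+\alpha}=1+\frac{h_i-\lambda}{\lambda+\alpha},
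\qquad i=2,\dots,n.
\]
By \eqref{eqn:beta}, both $h_i+\alpha$ and $\lambda+\alpha$ have the sign of
$\alpha$, so $\mu_i>0$. All the $\mu_i$ are less than $1$ exactly when
$(h_i-\lambda)\alpha<0$ for all $i\ge2$, which is \eqref{eqn:hyp}.
\end{proof}

\section{Extrapolation method}\label{sec:extrap}

We now express the Jacobian of the ES-SHOPM in terms of $J$ and compute its
spectral radius. The parameter $\gamma$ may be any real number.

\subsection{Fixed-point formulation for the ES-SHOPM}

As in \cite{PS}, we regard \eqref{eqn:esshopm} as an iteration on pairs
$(x_k,x_{k-1})$, given by the map
\[
(y,w)\mapsto\Big(\phi_1\big((1-\gamma)\phi_2(y)+\gamma\phi_2(w)\big),\;y\Big).
\]
At $(x,x)$ the argument of $\phi_1$ is $\phi_2(x)$. Thus $(x,x)$ is a fixed point,
and by the chain rule the Jacobian there is
\begin{equation}\label{eqn:Jgam}
J_\gamma=\begin{pmatrix}(1-\gamma)J&\gamma J\\ I&0\end{pmatrix}.
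\end{equation}
We write $\rho_\gamma=\rho(J_\gamma)$.

\subsection{Accelerated rates of convergence}

The first step is to show that $\rho_\gamma$ depends on $J$ only through $\rho$.

\begin{lemma}\label{lem:rot}
Let $|\alpha|>\beta(\A)$ and $\gamma\in\R$. Then
$\rho_\gamma=\max\{|z_1|,|z_2|\}$, where $z_1,z_2\in\C$ are the roots of
\begin{equation}\label{eqn:p}
p(z)=z^2-(1-\gamma)\rho z-\gamma\rho.
\end{equation}
\end{lemma}

\begin{proof}
Diagonalizing $J$ in \eqref{eqn:Jgam} shows that $J_\gamma$ is similar to the
direct sum of the blocks
\[
B_\mu=\begin{pmatrix}(1-\gamma)\mu&\gamma\mu\\1&0\end{pmatrix},
\]
where $\mu$ runs over the eigenvalues of $J$. By proposition \ref{prop:spec}, one
of these blocks is $B_\rho$, whose eigenvalues are $z_1$ and $z_2$, and every $\mu$
can be written as $\mu=\rho\cos^2\theta$ with $0\le\theta\le\pi/2$. The matrix
\[
M=\cos\theta
\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}
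\begin{pmatrix}z_1&0\\0&z_2\end{pmatrix}
\]
has trace $(z_1+z_2)\cos^2\theta=(1-\gamma)\mu$ and determinant
$z_1z_2\cos^2\theta=-\gamma\mu$, so it has the same eigenvalues as $B_\mu$.
A rotation preserves the norm on $\C^2$, and therefore
\begin{equation}\label{eqn:block}
\rho(B_\mu)\le\|M\|=\sqrt{\mu/\rho}\,\max\{|z_1|,|z_2|\}.
\end{equation}
So no block has a larger spectral radius than $B_\rho$.
\end{proof}

We can now prove \cite[Theorem 3.5]{PS}. The rate formula is stated there for
$\gamma\in[\gamma_{opt},0]$. The argument gives it on a longer interval with no
extra work.

\begin{theorem}\label{thm:acc}
Let $(\lambda,x)$ be a $Z$-eigenpair of a symmetric tensor $\A\in\R^{[m,n]}$ with
$m,n\ge2$, and assume \eqref{eqn:hyp}. Let $\rho$ and $\rho_\gamma$ be the spectral
radii of \eqref{eqn:J} and \eqref{eqn:Jgam}. Then $\rho_\gamma$ has a unique
minimizer over $\gamma\in\R$. The minimizer and the minimum are
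\begin{equation}\label{eqn:opt}
\gamma_{opt}=\frac{\rho-2+2\sqrt{1-\rho}}{\rho}<0,
\qquad \rho_{opt}=1-\sqrt{1-\rho}.
\end{equation}
For all $\gamma\in[\gamma_{opt},1]$,
\begin{equation}\label{eqn:rate}
\rho_\gamma=\frac{(1-\gamma)\rho+\sqrt{(1-\gamma)^2\rho^2+4\gamma\rho}}{2}.
\end{equation}
\end{theorem}

\begin{proof}
By proposition \ref{prop:spec}, $0<\rho<1$, so $r=1-\sqrt{1-\rho}$ lies in
$(0,1)$. It satisfies $2r-r^2=\rho$ and $r^2=-\gamma_{opt}\rho$. Put
$\delta=\gamma\rho+r^2=(\gamma-\gamma_{opt})\rho$. Expanding the right-hand side
verifies that
\begin{equation}\label{eqn:square}
p(z)=(z-r)^2-(1-z)\delta.
\end{equation}
We combine this with lemma \ref{lem:rot}.
\begin{itemize}
\item If $\gamma=\gamma_{opt}$, then $z_1=z_2=r$, so $\rho_\gamma=r$.
\item If $\gamma<\gamma_{opt}$, then $z_1z_2=p(0)>r^2$, so $\rho_\gamma>r$.
\item If $\gamma>\gamma_{opt}$, then $p(r)<0$. The roots are thus real and one
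exceeds $r$, so $\rho_\gamma>r$.
\end{itemize}
This proves \eqref{eqn:opt} and uniqueness. For $\gamma\in[\gamma_{opt},1]$, the
roots are real and their sum $(1-\gamma)\rho$ is nonnegative. Hence $\rho_\gamma$
is the larger root, which is \eqref{eqn:rate}.
\end{proof}

\begin{remark}
The statement in \cite{PS} assumes $|\alpha|>\beta(\A)$ and leaves stability
implicit: its proof starts from $0<\rho<1$. By proposition \ref{prop:spec}, this
is exactly \eqref{eqn:hyp}. No case is lost by making it explicit. If $\rho>1$,
then $\gamma_{opt}$ is not real, and if $n=1$, then $\rho=0$ and $\gamma_{opt}$ is
undefined. If $\rho=1$, then $p(z)=(z-1)(z+\gamma)$, and lemma \ref{lem:rot} gives
$\rho_\gamma=\max\{1,|\gamma|\}$. In that case \eqref{eqn:opt} and
\eqref{eqn:rate} remain true, although the minimizer is no longer unique.
\end{remark}

\begin{remark}
Several ingredients have precedents. The reduction to blocks is standard, and the
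product of the roots is used in \cite{DH,PS} when the roots are complex. The square
$(z-r)^2$ is the extremal polynomial of \cite{ASS}. A rotation by $\theta$ scaled
by $\cos\theta$ is familiar as the Douglas--Rachford operator for two lines
\cite{BBNPW}. Inequality \eqref{eqn:block} can also be deduced from Szeg\H{o}'s
composition theorem \cite{Sz}, by composing $p$ with $z^2+2tz+t$, where
$t=\mu/\rho$. We are not aware of an earlier use of the matrix $M$ to compare the
blocks.
\end{remark}

Lemma \ref{lem:rot} also determines exactly which parameters improve on the
S-SHOPM.

\begin{corollary}\label{cor:range}
Under the hypotheses of theorem \ref{thm:acc}, $\rho_\gamma<\rho$ if and only if
$-\rho<\gamma<0$.
\end{corollary}

\begin{proof}
We have $z_1z_2=-\gamma\rho$ and $p(\rho)=-(1-\rho)\gamma\rho$. If
$\gamma\le-\rho$, then $z_1z_2\ge\rho^2$, and if $\gamma\ge0$, then $p(\rho)\le0$.
Either way $\rho_\gamma\ge\rho$. If $-\rho<\gamma<0$, then $0<z_1z_2<\rho^2$, so
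nonreal roots have modulus less than $\rho$. Real roots are positive, since their
sum and product are. They lie on the same side of $\rho$ because $p(\rho)>0$, and
$z_1z_2<\rho^2$ places both below $\rho$.
\end{proof}

\section{An example}\label{sec:example}

Let $\A\in\R^{[3,3]}$ have the nonzero entries
\[
a_{111}=1,\qquad a_{133}=a_{313}=a_{331}=-1/2.
\]
Then $\lambda=1$ and $x=(1,0,0)^T$ form an eigenpair with $H=\diag(2,0,-1)$, which
is negative stable. The squares of the entries of $\A$ sum to $7/4$, so
$\beta(\A)\le\sqrt7$ by the Cauchy--Schwarz inequality. The shift $\alpha=3$
therefore satisfies \eqref{eqn:hyp}, and it gives
\[
J=\diag(0,\,3/4,\,1/2),\qquad \rho=3/4,\qquad \gamma_{opt}=-1/3,\qquad
\rho_{opt}=1/2.
\]
Table \ref{tbl:ex} lists exact values for four parameters. The roots of $p$ meet
at $\gamma_{opt}$, and the rate returns to $\rho$ at $\gamma=-\rho$, in agreement
with corollary \ref{cor:range}. The last two columns are the two sides of
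\eqref{eqn:block} for $\mu=1/2$. They show that this bound can be attained by a
block that is not dominant.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c||c|c||c|c|}
\hline
$\gamma$ & $p(z)$ & $\rho_\gamma$ & $\rho(B_{1/2})$ & $\sqrt{2/3}\,\rho_\gamma$\\
\hline
$0$ & $z(z-\frac34)$ & $3/4$ & $1/2$ & $\sqrt{3/8}$\\
$-3/10$ & $(z-\frac35)(z-\frac38)$ & $3/5$ & $\sqrt{3/20}$ & $\sqrt{6/25}$\\
$-1/3$ & $(z-\frac12)^2$ & $1/2$ & $\sqrt{1/6}$ & $\sqrt{1/6}$\\
$-3/4$ & $z^2-\frac{21}{16}z+\frac9{16}$ & $3/4$ & $\sqrt{3/8}$ & $\sqrt{3/8}$\\
\hline
\end{tabular}
\caption{Spectral radii for the example, with shift $\alpha=3$.}
\label{tbl:ex}
\end{table}

\section{Conclusion}

We have reproved the theorem of Pollock and Shroff on the local rate and optimal
parameter of the ES-SHOPM, under the shift and stability condition
\eqref{eqn:hyp}. The proof consists of the rotation bound \eqref{eqn:block} and
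the identity \eqref{eqn:square}. Once the Jacobian \eqref{eqn:Jgam} is known, the
argument uses only that $J$ is symmetric, nonzero and has its spectrum in $[0,1)$.
It therefore applies to depth-one extrapolation of any fixed-point iteration with
such a Jacobian. The analysis is local and concerns constant $\alpha$ and
$\gamma$. It does not address global convergence or the dynamically chosen
parameters of \cite[Section 4]{PS}.

\end{document}
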